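# On the Stability of Trace-norm Matrix Completion without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamidi and Bayati (2022) observed that the classical theory of cross-validation cannot be applied to low-rank matrix estimation, because no low-rank estimator was known to be algorithmically stable. We prove that trace-norm penalized least squares for matrix completion is stable whenever the penalty is at least of the usual theoretical order. The sampling may be non-uniform, and we assume no incoherence, condition number bound, or spectral gap. The main step shows that the singular vectors of the *estimator* are delocalized for every matrix with bounded entries. If the effective rank is $r$, deleting one of $n$ observations changes the fit by $O(r^2d/n^2)$ in mean square, which is optimal for bounded $r$. For Gaussian noise we also obtain a bound with no rank assumption. We deduce a central limit theorem for leave-one-out cross-validation, and an oracle inequality for the refitted estimator whose leading constant tends to one. We also show that the spikiness constraint used in earlier error bounds can be dropped.

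## 1. Introduction

We study the recovery of a matrix $B^\star\in\mathbb R^{d_r\times d_c}$ from $n$ independent observations
$$Y_i=\langle B^\star,X_i\rangle+\varepsilon_i ,$$
where each $X_i$ selects one random entry and $\mathbb E[\varepsilon_i\mid X_i]=0$. Put $d=d_r+d_c$. The standard estimator $\widehat B$ minimizes
$$\mathcal L(B)=\frac12\sum_{i=1}^n\big(Y_i-\langle B,X_i\rangle\big)^2+\lambda\|B\|_* . \tag{1}$$
This is the program solved by Soft-Impute (Mazumder et al., 2010). Its theory has followed three main routes.

- **Constraining the estimator.** Negahban and Wainwright (2012), Klopp (2014), and Hamidi and Bayati (2022) allow any low-rank $B^\star$ with bounded entries. They add a spikiness constraint to (1).
- **Changing the loss.** Koltchinskii et al. (2011) replace the empirical quadratic term by its expectation. This requires knowing the sampling distribution.
- **Restricting the matrix.** Chen et al. (2020) analyze (1) itself, assuming incoherent singular vectors and a large smallest singular value. The recent optimal results on exact recovery also assume incoherence (Hariri, 2026; Yan et al., 2026).

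In practice, the fit is tuned and assessed by cross-validation. The finer theory of that procedure (Kale et al., 2011; Kumar et al., 2013; Bayle et al., 2020) rests on *stability*: one observation should change the prediction at a new point by $o(1/n)$ in mean square. Hamidi and Bayati noted that stability was unknown for every low-rank method, convex or not. They analyzed an average of the fold estimators instead, and left the refitted estimator open.

Error bounds cannot settle this question. They place two fits within squared distance of order $rd/n$, far above $1/n$. Restricted strong convexity has an additive slack of the same size. The argument of Bousquet and Elisseeff (2002) needs a strongly convex penalty, whereas the trace norm is linear along the faces of its unit ball.

**Contributions.**

**(i)** We show that the singular subspaces of $\widehat B$ are delocalized, and are well sampled by every row and column. This holds for every bounded $B^\star$, of any rank. It follows that $\mathcal L$ grows quadratically around its minimizer, with no additive slack. It also follows that the unconstrained estimator attains the rate $rd\log d/n$.

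Leaving out a row is a known technique for incoherent matrices (Chen et al., 2020; Ding and Chen, 2020). We apply it to the dual solution of (1), where it yields an inequality that improves itself. This removes the need for an incoherent target.

**(ii)** We prove that the mean square effect of one observation is at most of order
$$\frac{rd}{n^2}\,\min\{r,\sqrt r\log d\}$$
at the usual penalty. No accurate estimator can do better than $rd/n^2$. With Gaussian noise, a version of $\widehat B$ that is modified only when it is spiky has stability $o(1/n)$ at every rank.

To our knowledge, these are the first such bounds for (1). Nghia (2025) studies local Lipschitz continuity of solutions, without statistical rates. The leave-one-out analyses of Rad et al. (2020) and Bellec (2026) rely on a strong convexity parameter. Bagging stabilizes any bounded algorithm (Soloff et al., 2024), but it changes the estimator.

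**(iii)** We show that leave-one-out cross-validation gives asymptotically exact confidence intervals, of width $O(n^{-1/2})$, for the test error of $\widehat B$. When $n\ll d^2$, this width is much smaller than the minimax error. We also show that refitting with the selected penalty nearly matches the best penalty in the grid.

All results concern penalties above the threshold of Assumption 3. We make no claim about smaller penalties, which often perform better in simulations.

**Organization of the paper.** Section 2 sets up the problem. Section 3 gives the structural and stability results, and Section 4 treats cross-validation. Section 5 contains applications and a limitation. Appendices A and B contain the remaining proofs.

## 2. Notation and Problem Formulation

The pairs $Z_i=(X_i,Y_i)$ are i.i.d., with $\mathbb P(X=e_je_k^\top)=\pi_{jk}$ and $B^\star_{jk}=\mathbb E[Y\mid X=e_je_k^\top]$. We assume $n,d\ge4$. The sampling operator is $\mathfrak X(B)=(\langle B,X_i\rangle)_{i\le n}$, and $\mathfrak X^*$ is its adjoint.

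We write $\|\cdot\|$ for the Euclidean or operator norm. The Frobenius, trace, and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_\infty$. Let $\langle A,B\rangle_\Pi=\sum\pi_{jk}A_{jk}B_{jk}$, with norm $\|\cdot\|_\Pi$. For an orthogonal projection $P$, put $\bar P=I-P$.

A *line* is a row or a column, so there are $d$ lines. The observations on line $v$ are indexed by $I_v$, and $Y_v$ denotes $(Y_i)_{i\in I_v}$. Finally, let
$$p=n\max_{j,k}\pi_{jk}.$$

If (1) has several minimizers, take the one of least Frobenius norm. Let $\widehat B_{-i}$ be the fit without $Z_i$, using the same $\lambda$.

**Problem 2.1.** Bound
$$\beta_n=\mathbb E\|\widehat B-\widehat B_{-1}\|_\Pi^2 ,$$
and determine when $n\beta_n\to0$.

Replacing an observation instead of deleting it changes the fit by at most $4\beta_n$ in mean square.

## 3. Structure of the Estimator and Stability Bounds

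### 3.1 Assumptions

**Assumption 1.** $\max\pi_{jk}\le\kappa\min\pi_{jk}$, and $d^{-1}\log d\le p\le\log d$.

**Assumption 2.** $\mathbb E[\exp(Y^2/b^2)\mid X]\le2$.

**Assumption 3.** For a small constant $c_0=c_0(\kappa)>0$,
$$\tau:=\frac{b^2pd}{\lambda^2}\le\frac{c_0}{\log d}.$$

For square matrices, Assumption 1 covers $d\log d\lesssim n\lesssim d^2\log d$. Assumption 2 implies $\|B^\star\|_\infty\le b$. It holds with $b\asymp\|B^\star\|_\infty\vee\sigma$ for $\sigma$-sub-Gaussian noise. In the scaling of Hamidi and Bayati, Assumption 3 asks for a penalty of order at least $b\sqrt{d\log d/n}$, which is the order they use.

Let $s_l$ be the singular values of $B^\star$. Its *effective rank* is
$$r=1\vee\sum_l\min\{1,(ps_l/\lambda)^2\}\le 1\vee\operatorname{rank}(B^\star).$$
Put $\eta=\sqrt{\tau\log d}$, so that $\eta\le\sqrt{c_0}$.

Constants $C,c>0$ depend only on $\kappa$, and $c_0$ is chosen last. "With high probability" means with probability at least $1-Cd^{-50}$. The proofs of Theorems 3.1–3.3 apply to any sample size in $[n/2,n]$, with $p$ and $\lambda$ unchanged. Consequently our upper bounds on $\beta_n$ also hold for $\beta_{n-1}$.

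### 3.2 Delocalization

Define the residual vector and the dual matrix by
$$R=Y-\mathfrak X(\widehat B),\qquad G=\lambda^{-1}\mathfrak X^*(R).$$
Let $\mathcal U,\mathcal V$ be the left and right singular subspaces of $G$ for singular values at least $1/2$. They contain the column and row spaces of $\widehat B$ (Lemma A.1).

Let $\mathcal U^\star,\mathcal V^\star$ be the singular subspaces of $B^\star$ for singular values at least $\lambda/p$. Denote the four projections by $P_U,P_V,P_U^\star,P_V^\star$, and set
$$B_1^\star=P_U^\star B^\star,\qquad B_2^\star=B^\star-B_1^\star,\qquad T^\star=\{A:\bar P_U^\star A\bar P_V^\star=0\}.$$

Call a matrix *left-flat* if its column space lies in $\mathcal U$ or in $\mathcal U^\star$. Call it *right-flat* if its row space lies in $\mathcal V$ or in $\mathcal V^\star$. Define
$$Q(A,B)=\langle\mathfrak X(A),\mathfrak X(B)\rangle-n\langle A,B\rangle_\Pi .$$

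**Theorem 3.1 (Delocalization).** Under Assumptions 1–3, the following hold with high probability.

(a) For all $j,k$, we have $\|P_Ue_j\|^2\le C\tau p$ and $\|P_Ve_k\|^2\le C\tau p$.

(b) If $A,B$ are both left-flat, both right-flat, or both in $T^\star$, then
$$|Q(A,B)|\le C\eta p\|A\|_F\|B\|_F .$$

The proof is in Appendix B.1. The difficulty is that $\mathcal U$ and $\mathcal V$ depend on the sample.

To see the idea, suppose that every unit vector in these spaces has energy at most $x$ on the sampled positions of every line. The residuals on a line have norm $O(\sqrt\tau\lambda)$, so the coordinates of such a vector are $O(\sqrt{\tau x})$. For the same reason, deleting a line moves the vector by only $O(\sqrt{\tau x})$. The moved vector is independent of that line, so a concentration inequality improves $x$ to $x/2$. We start from a trivial bound and repeat until $x\asymp p$.

### 3.3 Error bound and quadratic growth

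**Theorem 3.2.** Under Assumptions 1–3, with high probability,
$$\|\widehat B-B^\star\|_\Pi^2\le C\frac{b^2rd}{\tau n},\qquad \operatorname{rank}(\widehat B)\le\dim\mathcal U\le Cr .$$
Moreover, $\|\widehat B-B_1^\star\|_F\le C\sqrt r\,\lambda/p$ and $\|\widehat B-B_1^\star\|_*\le Cr\lambda/p$.

For $\tau\asymp1/\log d$, this is the rate of Klopp (2014) and Hamidi and Bayati (2022), without their constraint on the estimator.

Write $\mathcal D(B)=\mathcal L(B)-\mathcal L(\widehat B)$.

**Theorem 3.3 (Quadratic growth).** Under Assumptions 1–3, with high probability, every $B$ with $\mathcal D(B)\le\tau\lambda^2$ satisfies
$$\|B-\widehat B\|_\infty^2\le C\tau\,\mathcal D(B), \tag{2}$$
$$p\|B-\widehat B\|_F^2\le C\sqrt r\,\mathcal D(B). \tag{3}$$
In particular, the minimizer is unique.

Inequality (2) controls every entry, observed or not, and does not involve the rank. These two theorems are proved in Appendices B.3 and B.4.

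### 3.4 Stability

**Theorem 3.4.** Under Assumptions 1–3,
$$\beta_n\le C\,\frac{b^2rd}{n^2}\,\min\Big\{r,\frac{\sqrt r}{\tau}\Big\}.$$
Also, with high probability, $\|\widehat B-\widehat B_{-i}\|_\infty\le C\tau|R_i|$ for all $i$.

*Proof.* Work on the events of Theorems 3.1–3.3 and Lemma A.3. By Remark A.4, their complement contributes at most $Cb^2/n^2$ to the expectations below.

Fix $i$ and let $X_i=e_je_k^\top$. Take $B$ on the segment from $\widehat B$ to $\widehat B_{-i}$, and put $\delta=\langle X_i,\widehat B-B\rangle$. By convexity, the objective without $Z_i$ is no larger at $B$ than at $\widehat B$. Together with (7), this gives
$$\tfrac12\delta^2\le\mathcal D(B)\le R_i\delta+\tfrac12\delta^2 . \tag{4}$$

As long as $\mathcal D(B)\le\tau\lambda^2$, inequality (2) gives $\delta^2\le C\tau\mathcal D(B)$. Hence
$$\mathcal D(B)\le2R_i\delta,\qquad \mathcal D(B)\le C\tau R_i^2 . \tag{5}$$
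Lemmas A.1 and A.3 give $R_i^2\le C\tau\lambda^2$, so the last bound is below $\tau\lambda^2/2$. By continuity, (5) holds along the whole segment. Applying (2) at its endpoint proves the entrywise claim.

Let $\Delta_i=\widehat B-\widehat B_{-i}$ and $\delta_i=\langle X_i,\Delta_i\rangle$. Put $\mathcal D_i=\mathcal D(\widehat B_{-i})$ and $a_i=\|P_Ue_j\|+\|P_Ve_k\|$. By (17) below,
$$|\delta_i|\le a_i\|\Delta_i\|_F+2\mathcal D_i/\lambda .$$
Since $|R_i|\le\lambda/8$, (5) gives $\mathcal D_i\le4|R_i|a_i\|\Delta_i\|_F$. Then (3) gives
$$p\|\Delta_i\|_F\le C\sqrt r\,|R_i|a_i .$$
Grouping observations by lines,
$$\sum_iR_i^2a_i^2\le4\dim(\mathcal U)\max_v\|R_v\|^2\le Crb^2pd .$$
Since $\|\cdot\|_\Pi^2\le(p/n)\|\cdot\|_F^2$, averaging over $i$ yields $\beta_n\le Cb^2r^2d/n^2$.

For the other bound, note that (4) holds for every sample, so $R_1\delta_1\ge0$. Thus $g:=\mathbb E[(R_1+\delta_1)\delta_1]$ is at least both $\mathbb E[R_1\delta_1]$ and $\mathbb E\delta_1^2$.

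Write $R_1+\delta_1=\varepsilon_1-\xi$, where $\xi=\langle X_1,\widehat B_{-1}-B^\star\rangle$. Then
$$g\le\mathbb E[\varepsilon_1\delta_1]+\tfrac12\mathbb E\xi^2+\tfrac12g .$$
Exchangeability and $\mathbb E[\varepsilon_1\mid X_1]=0$ give
$$\mathbb E[\varepsilon_1\delta_1]=\frac1n\,\mathbb E\langle\mathfrak X^*(\varepsilon),\widehat B-B_1^\star\rangle .$$
By Theorem 3.2 and Lemma A.3(c), this quantity and $\mathbb E\xi^2$ are at most $Cb^2rd/(\tau n)$. Finally, (3) and (5) give $\beta_n\le C\sqrt r\,g/n+Cb^2/n^2$. ∎

For Gaussian noise we can remove the restriction on the rank. Define
$$\widetilde B=\chi(\|\widehat B\|_\infty)\,\widehat B,\qquad \chi(t)=\min\{1,(2-t/b)_+\}.$$
Thus $\widetilde B=\widehat B$ whenever the fit satisfies the spikiness bound $\|\widehat B\|_\infty\le b$.

**Theorem 3.5.** Let Assumptions 1–3 hold, with $N(0,\sigma^2)$ noise independent of $X$. For every $B^\star$,
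$$\mathbb E\|\widetilde B-\widetilde B_{-1}\|_\Pi^2\le C'\Big(\frac{\sigma^2\tau}{n}+\frac{b^2}{n^2}\Big),$$
where $C'$ depends only on $\kappa$ and an upper bound on $b/\sigma$.

The proof is in Appendix B.5. The next result shows that Theorem 3.4 is optimal for bounded $r$ and $\sigma\asymp b$.

**Proposition 3.6 (Lower bound).** Suppose sampling is uniform, the noise is $N(0,\sigma^2)$, and the integer $r$ divides $d_c$. Consider the matrices of rank at most $r$ with entries in $[-a,a]$. If a permutation-invariant estimator has $\mathbb E\|\widehat B-B^\star\|_\Pi^2\le a^2/40$ throughout this class, then some matrix in the class has
$$\beta_n\ge\frac{\sigma^2rd_r}{4n^2}.$$

*Proof.* Split the columns into $r$ equal groups. This divides the entries into $N=rd_r$ blocks, one for each row and group. Let $B^\star$ equal $t_l$ on block $l$. Let $\hat t_l$ be the average of $\widehat B$ on that block, and put $\mu_l(t)=\mathbb E_t\hat t_l$.

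Draw the $t_l$ independently from the density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. Its Fisher information is $\pi^2/a^2$. Integration by parts and Cauchy–Schwarz give
$$\frac1N\sum_l\mathbb E\,\partial_l\mu_l\ge1-\sqrt{\pi^2/40}\ge\frac12 .$$
The Cramér–Rao inequality gives $\operatorname{Var}_t(\hat t_l)\ge(\partial_l\mu_l)^2N\sigma^2/n$. Hence $\mathbb E_t\|\widehat B-\mathbb E_t\widehat B\|_\Pi^2\ge N\sigma^2/(4n)$ for some $t$. By Efron–Stein, the left side is at most $n\beta_n$. ∎

## 4. Inference and Refitting by Cross-validation

Let $[B]$ denote $B$ with its entries clipped to $[-b,b]$. Clipping cannot increase the distance to $B^\star$. Define the loss, the test error, and its leave-one-out estimate by
$$\ell_B(Z)=(Y-\langle X,[B]\rangle)^2,\qquad \mathcal R(B)=\mathbb E_Z\,\ell_B(Z),\qquad \widehat E=\frac1n\sum_i\ell_{\widehat B_{-i}}(Z_i).$$
Let $\bar\ell(z)=\mathbb E\,\ell_{\widehat B_{-1}}(z)$ and $\beta=\beta_n\vee\beta_{n-1}$. The next lemma follows the argument of Bayle et al. (2020). It holds for any permutation-invariant estimator.

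**Lemma 4.1.** We have
$$\mathbb E\Big(\widehat E-\mathcal R(\widehat B)-\frac1n\sum_i\big(\bar\ell(Z_i)-\mathbb E\bar\ell\big)\Big)^2\le96\,b^2\beta .$$

*Proof.* Assumption 2 gives
$$\mathbb E_Z(\ell_B-\ell_{B'})^2\le16b^2\|[B]-[B']\|_\Pi^2 . \tag{6}$$
Put $h_i=\ell_{\widehat B_{-i}}(Z_i)-\mathcal R(\widehat B_{-i})-\bar\ell(Z_i)+\mathbb E\bar\ell$, and let $\mathbb E_j$ integrate out $Z_j$. Then $\mathbb E_ih_i=0$ and $\mathbb E[h_i\mid Z_i]=0$. By (6),
$$\mathbb E(h_1-\mathbb E_2h_1)^2\le16b^2\beta .$$
Efron–Stein, applied conditionally on $Z_1$, gives $\mathbb Eh_1^2\le16nb^2\beta$. Also,
$$\mathbb Eh_1h_2=\mathbb E(h_1-\mathbb E_2h_1)(h_2-\mathbb E_1h_2)\le16b^2\beta .$$
Thus $\mathbb E(n^{-1}\sum h_i)^2\le32b^2\beta$. By (6) again, $n^{-1}\sum\mathcal R(\widehat B_{-i})-\mathcal R(\widehat B)$ has second moment at most $16b^2\beta$. ∎

Let $\hat s^2$ be the empirical variance of the $n$ leave-one-out losses.

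**Theorem 4.2 (Confidence intervals).** Let $d\to\infty$ under Assumptions 1–3, with $\kappa$ fixed.

(a) Suppose that $n\gg d\min\{r^2,r^{3/2}/\tau\}$ and $\liminf\operatorname{Var}(\bar\ell(Z))/b^4>0$. Then
$$\frac{\sqrt n\,\big(\widehat E-\mathcal R(\widehat B)\big)}{\hat s}\ \Longrightarrow\ N(0,1).$$

(b) Suppose instead that the noise is $N(0,\sigma^2)$, independent of $X$, with $b/\sigma$ bounded. Then the same limit holds for $\widetilde B$, with no condition on $r$. It also holds for $\widehat B$ if $\mathbb P(\|\widehat B\|_\infty\le b/2)\to1$.

*Proof.* Rescale so that $b=1$. In (a), Theorem 3.4 gives $n\beta\to0$. Since $0\le\bar\ell(Z)\le(|Y|+1)^2$, Lyapunov's theorem applies to the sum in Lemma 4.1.

Efron–Stein and (6) give
$$\mathbb E\big(\ell_{\widehat B_{-1}}(Z_1)-\bar\ell(Z_1)\big)^2\le16n\beta\to0 .$$
Hence $\hat s^2-\operatorname{Var}\bar\ell(Z)\to0$ in probability. This proves (a).

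For (b), use Theorem 3.5 in place of Theorem 3.4. Given $X$, the function $\bar\ell$ is $\varepsilon^2$ plus an affine function of $\varepsilon$. Its variance is therefore at least $2\sigma^4$.

Finally, suppose $\|\widehat B\|_\infty\le b/2$. With high probability, the entrywise bound of Theorem 3.4 and Lemma A.3(e) give $\|\widehat B_{-i}\|_\infty\le b$ for all $i$. The two procedures then coincide. ∎

Now let $\Lambda$ be a fixed grid of $L$ penalties, and let $\hat\lambda$ minimize $\widehat E(\lambda)$ over $\Lambda$. The refitted estimator is $\widehat B(\hat\lambda)$. Put $e(\lambda)=\|[\widehat B(\lambda)]-B^\star\|_\Pi$.

**Theorem 4.3 (Refitting).** Let Assumptions 1–3 hold for each $\lambda\in\Lambda$, and let $r$ be the effective rank at the smallest one. With probability at least $1-\alpha$,
$$e(\hat\lambda)^2\le\Big(1+\frac4{\sqrt d}\Big)\min_{\lambda\in\Lambda}e(\lambda)^2+\frac{CL}{\alpha}\,\frac{b^2r\sqrt d}{n}.$$

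*Proof.* Fix $\lambda$ and set $t=\sqrt{3L/\alpha}$. Efron–Stein gives $\operatorname{Var}(e)\le n\beta$. By (6), the standard deviation of $(\bar\ell-\ell_{B^\star})(Z)$ is at most $4b(\mathbb Ee+2\sqrt{n\beta})$.

Apply Chebyshev's inequality to three quantities: $e$, the sample mean of $\bar\ell-\ell_{B^\star}$, and the remainder in Lemma 4.1. With probability at least $1-\alpha/L$,
$$\Big|\widehat E(\lambda)-\frac1n\sum_i\varepsilon_i^2-e^2\Big|\le\frac{4tbe}{\sqrt n}+Ct^2b\sqrt\beta\le\frac{e^2}{\sqrt d}+Ct^2\,\frac{b^2r\sqrt d}{n}.$$
The last step uses $\beta\le Cb^2r^2d/n^2$. A union bound over $\Lambda$ and the definition of $\hat\lambda$ finish the proof. ∎

**Remark 4.4.** The comparison is with the realized error of the best full-sample fit in the grid. For fixed $L$ and $\alpha$, the remainder is smaller than $b^2rd/n$ by a factor of order $\sqrt d$, at every rank.

## 5. Applications and Scope

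### 5.1 Approximately low-rank matrices

Let $d_r\asymp d_c$, and suppose that $\|B^\star\|_*\le Kbd$ for a fixed $K$. Then $pd\asymp n/d$ and
$$r\le1+\frac{p\|B^\star\|_*}{\lambda}\le1+K\sqrt{\tau pd}.$$
Thus $r^2d/n=O(d/n+K^2\tau)\to0$. For such matrices, which may have full rank, the sample size condition of Theorem 4.2(a) holds throughout the range of Assumption 1.

### 5.2 The non-convex estimator

Consider minimizing
$$\frac12\|Y-\mathfrak X(UV^\top)\|^2+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)$$
over factors with $k$ columns. This is equivalent to (1) restricted to rank at most $k$ (Mazumder et al., 2010).

If $k\ge Cr$, Theorems 3.2 and 3.3 show that, with high probability, every global minimizer has $UV^\top=\widehat B$. The same holds for all leave-one-out fits, and Remark A.4 still applies. Hence Theorems 3.4, 4.2, and 4.3 hold for this estimator too.

### 5.3 Other sampling distributions

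A well-conditioned covariance alone does not give quadratic growth. Let $F=(e_1e_2^\top+e_2e_1^\top)/\sqrt2$, and draw $X$ as follows.

- With probability $1/2$, it is $\sqrt2$ times a standard Gaussian in the span of $e_1e_1^\top$ and $e_2e_2^\top$.
- With probability $1/n$, it is $\sqrt nF$.
- Otherwise, it is $\sqrt2$ times a standard Gaussian orthogonal to these three matrices.

The second-moment operator has spectrum in $[1-2/n,1]$. Take $B^\star=e_1e_1^\top+e_2e_2^\top$, no noise, and $\lambda\le n/2$.

With probability tending to $1/e$, the direction $F$ is never sampled and some minimizer has exactly two nonzero entries, both diagonal and close to $1-\lambda/n$. Adding $tF$ with $|t|\le1/4$ changes neither the loss nor the trace norm. The set of minimizers then has diameter of order one.

## Appendix A. Auxiliary proofs

For $B=USV^\top$, let $F_r=US^{1/2}$ and $F_c=VS^{1/2}$. Stack them into a matrix $F$ with rows $F_v$ indexed by lines. Let
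$$\mathcal G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$

**Lemma A.1.** The vector $R$ is the Euclidean projection of $Y$ onto $\{w:\|\mathfrak X^*(w)\|\le\lambda\}$. The singular vectors of $\widehat B$ are singular vectors of $G$ with singular value one. For every $B$,
$$\mathcal D(B)=\frac12\|\mathfrak X(B-\widehat B)\|^2+\frac\lambda2\operatorname{tr}\big(F^\top(I-\mathcal G)F\big). \tag{7}$$
Moreover, $\|R_v\|\le\|Y_v\|$ for every line $v$.

*Proof.* Optimality says that $\|G\|\le1$ and $\langle G,\widehat B\rangle=\|\widehat B\|_*$. For feasible $w$, it follows that $\langle Y-R,w-R\rangle\le0$, which is the projection property.

We have $\frac12\operatorname{tr}(F^\top(I-\mathcal G)F)=\|B\|_*-\langle G,B\rangle$. Expanding the square in (1) now gives (7).

Since $I-\mathcal G\succeq0$, the factor $\widehat F$ of $\widehat B$ satisfies $\mathcal G\widehat F=\widehat F$. This proves the claim on singular vectors. It also gives
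$$\langle R_v,Y_v-R_v\rangle=\lambda\|\widehat F_v\|^2\ge0 ,$$
which implies the last claim. ∎

**Lemma A.2.** Let $N_\omega$ be independent Poisson variables with means $\nu_\omega$. Let $z_\omega$ be vectors of dimension at most $d^2$, with $\|z_\omega\|^2\le\theta\le1/\log d$ and $\|\sum\nu_\omega z_\omega z_\omega^\top\|\le2$. With probability at least $1-d^{-100}$,
$$\Big\|\sum_\omega(N_\omega-\nu_\omega)z_\omega z_\omega^\top\Big\|\le C\sqrt{\theta\log d}.$$

*Proof.* Approximate each Poisson variable by a sum of Bernoulli variables. Apply matrix Bernstein (Tropp, 2012, Theorem 1.4), with increments at most $\theta$ and variance at most $2\theta$, and pass to the limit. ∎

Each line of $B^\star$ has norm at most $b\sqrt d$. The definition of $\mathcal U^\star$ and $\mathcal V^\star$ therefore gives
$$\|P_U^\star e_j\|^2\vee\|P_V^\star e_k\|^2\le b^2d\,(p/\lambda)^2=\tau p . \tag{8}$$

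**Lemma A.3.** With high probability:

(a) $\|Y_v\|^2\le C\tau\lambda^2$ for all lines $v$.

(b) No entry is sampled more than $m$ times, where $m=C\log d\ge p$.

(c) $\|\mathfrak X^*(\varepsilon)\|\le\lambda/4$.

(d) $\|\mathfrak X(B_2^\star)\|^2\le Cr\lambda^2/p$.

(e) $\max_i|Y_i|\le Cb\sqrt{\log d}$.

*Proof.* We have $\mathbb E\exp(\|Y_v\|^2/b^2)\le e^{pd}$ and $pd\ge\log d$, which gives (a). Chernoff and union bounds give (b) and (e).

The subexponential matrix Bernstein inequality (Tropp, 2012, Theorem 6.2) applies with variance $Cb^2pd$ and scale $Cb$. It bounds the norm in (c) by $Cb\sqrt{pd\log d}=C\eta\lambda$.

For (d), scalar Bernstein gives the bound
$$2p\|B_2^\star\|_F^2+C\|B_2^\star\|_\infty^2\log d .$$
Here $\|B_2^\star\|_F^2\le r\lambda^2/p^2$ by the definition of $r$. By (8), $\|B_2^\star\|_\infty\le b+\tau\lambda$. The second term is thus at most $C\tau\lambda^2\le C\lambda^2/p$. ∎

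**Remark A.4.** Always $\|\widehat B\|_*\le\|Y\|^2/(2\lambda)$, and the assumptions imply $\lambda\ge b$ and $n\le d^3$. By Cauchy–Schwarz, an event of probability $Cd^{-50}$ contributes at most $Cb^2/n^2$ to each expectation in the proof of Theorem 3.4.

## Appendix B. Proofs of the structural results

Throughout, we work on the event of Lemma A.3.

### B.1 Proof of Theorem 3.1

Let $N_v$ be the $d\times d$ diagonal matrix whose $u$-th entry counts the observations at the intersection of lines $u$ and $v$. This count is zero when both are rows or both are columns. Put $\bar N_v=\mathbb EN_v$. Then $N_v\preceq mI$ and $\bar N_v\preceq pI$. Define
$$\mathfrak n(w)=\max_v\|N_v^{1/2}w\| .$$

**Step 1: deleting a line.** Replace $Y_v$ by zero, and call the resulting residual vector $R^{(v)}$. Let $\mathcal G_v$ be the corresponding version of $\mathcal G$.

By Lemma A.1, $R^{(v)}$ vanishes on $I_v$. The projection property then shows that $\mathcal G_v$ depends only on the observations outside line $v$. Projections are contractions, so
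$$\|R-R^{(v)}\|\le\|Y_v\|\le C\sqrt\tau\lambda .$$
Apply Cauchy–Schwarz to each coordinate, noting that each observation lies on two lines. This gives
$$\|\mathcal Gw\|_\infty\le C\sqrt\tau\,\mathfrak n(w),\qquad\|(\mathcal G-\mathcal G_v)w\|\le C\sqrt\tau\,\mathfrak n(w). \tag{9}$$

**Step 2: the induction hypothesis.** Fix a smooth even function $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Define
$$\|w\|_x^2=x\|w\|^2+6m\|\varphi(\mathcal G)w\|^2 .$$
Define $\|w\|_{x,v}$ in the same way using $\mathcal G_v$. Let $H(x)$ be the statement
$$\mathfrak n(w)\le\|w\|_x\quad\text{for all }w .$$
It is true for $x\ge m$. Both $H(x)$ and (9) extend to complex vectors.

Assume $H(x)$. Duhamel's formula reads
$$e^{is\mathcal G}-e^{is\mathcal G_v}=i\int_0^se^{i(s-t)\mathcal G_v}(\mathcal G-\mathcal G_v)e^{it\mathcal G}\,dt .$$
The map $e^{it\mathcal G}$ preserves $\|\cdot\|_x$. By (9), the left side applied to $w$ has norm at most $C|s|\sqrt\tau\|w\|_x$. Integrating against the Fourier transform of $\varphi$ gives
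$$\|(\varphi(\mathcal G)-\varphi(\mathcal G_v))w\|\le C\sqrt\tau\|w\|_x . \tag{10}$$
Since $\sqrt{m\tau}\le C\eta$, the norms $\|\cdot\|_x$ and $\|\cdot\|_{x,v}$ are within a factor of two.

Write $1-\varphi(t)=t\psi(t)$, where $|\psi|\le4$. By (9) and $H(x)$,
$$\|(I-\varphi(\mathcal G))w\|_\infty\le C\sqrt\tau\|\psi(\mathcal G)w\|_x\le C\sqrt\tau\|w\|_x . \tag{11}$$
It follows from (10) and (11) that the rows of
$$\Phi_{x,v}=(I-\varphi(\mathcal G_v))\big(xI+6m\varphi(\mathcal G_v)^2\big)^{-1/2}$$
have squared norm at most $C_1\tau$, for a constant $C_1$.

**Step 3: concentration.** Let $x_l=12p\,2^l$ for $0\le l\le J$, where $J\le C\log d$ is the first index with $x_J\ge m$. Put $\Psi=p^{-1/2}\operatorname{diag}(P_U^\star,P_V^\star)$. By (8), its rows have squared norm at most $\tau$.

Let $\mathcal A$ be the following event. For every $v$ and every $x=x_l$ for which the rows of $\Phi_{x,v}$ have squared norm at most $C_1\tau$,
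$$\big\|[\Phi_{x,v},\Psi]^\top(N_v-\bar N_v)[\Phi_{x,v},\Psi]\big\|\le C\eta . \tag{12}$$

To bound $\mathbb P(\mathcal A^c)$, first let the sample size be Poisson with mean $n$. The counts in $N_v$ are then independent Poisson variables, independent of $\Phi_{x,v}$. Also $p\|[\Phi_{x,v},\Psi]\|^2\le2$. Condition on $\Phi_{x,v}$ and apply Lemma A.2. A union bound gives failure probability at most $d(J+1)d^{-100}$.

Conditioning on the sample size being $n$ costs a factor of at most $e\sqrt n$. Thus $\mathcal A$ holds with high probability.

**Step 4: self-improvement.** On $\mathcal A$, suppose $H(x)$ holds for some $x=x_l$. Step 2 shows that (12) applies.

Take any $w$ and any $w^\star\in\mathcal U^\star\oplus\mathcal V^\star$. Put $y=(I-\varphi(\mathcal G_v))w+w^\star$. Then
$$|y^\top(N_v-\bar N_v)y|\le C\eta\big(\|w\|_x^2+p\|w^\star\|^2\big). \tag{13}$$
Take $w^\star=0$, write $w=y+\varphi(\mathcal G_v)w$, and use (10). We obtain
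$$\|N_v^{1/2}w\|\le\sqrt p\|w\|+C\sqrt\eta\|w\|_x+\sqrt m\|\varphi(\mathcal G)w\| .$$
For small $c_0$, squaring gives
$$\mathfrak n(w)^2\le3p\|w\|^2+\tfrac14\|w\|_x^2+3m\|\varphi(\mathcal G)w\|^2\le\|w\|_{x/2}^2 .$$
So $H(x)$ implies $H(x/2)$. Descending from $x_J$ proves $H(12p)$.

**Step 5: conclusion.** Take $x=12p$ and $w\in\mathcal U\oplus\mathcal V$. Then $\varphi(\mathcal G)w=0$, so $\|w\|_x^2=12p\|w\|^2$. Inequality (11) proves (a).

By (10), $\sqrt m\|\varphi(\mathcal G_v)w\|\le C\eta\sqrt p\|w\|$. We may therefore replace $y$ by $w+w^\star$ in (13), after increasing $C$. Polarization gives
$$|w_1^\top(N_v-\bar N_v)w_2|\le C\eta p\|w_1\|\|w_2\| \tag{14}$$
whenever each of $w_1,w_2$ lies in $\mathcal U\oplus\mathcal V$ or in $\mathcal U^\star\oplus\mathcal V^\star$.

Summing (14) over columns and using Cauchy–Schwarz proves (b) for left-flat matrices. Summing over rows proves it for right-flat matrices.

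The case of $T^\star$ is the tangent space estimate of Candès and Recht (2009). Apply Lemma A.2, with the same Poisson argument, to the vectors $p^{-1/2}P_{T^\star}(e_je_k^\top)$. By (8), their squared norms are at most $2\tau$. ∎

### B.2 A bound on cross terms

**Lemma B.1.** On the event of Theorem 3.1, if $A$ is left-flat and $B$ is right-flat, then
$$|Q(A,B)|\le Cp\Big(\sqrt\eta\|A\|_F\|B\|_F+\|\bar P_U^\star A\|_F\|B\|_F+\|A\|_F\|B\bar P_V^\star\|_F\Big).$$

*Proof.* Let $A'=P_U^\star A$ and $B'=BP_V^\star$. Then
$$Q(A,B)=Q(A-A',B)+Q(A',B-B')+Q(A',B').$$
The last term is covered by Theorem 3.1(b), since $A',B'\in T^\star$. The same theorem gives $\|\mathfrak X(B)\|^2\le2p\|B\|_F^2$ and
$$\|\mathfrak X(A-A')\|^2\le p\|A-A'\|_F^2+C\eta p\|A\|_F^2 .$$
Cauchy–Schwarz now bounds the first term. The second is symmetric. ∎

### B.3 Proof of Theorem 3.2

Let $E=\widehat B-B_1^\star$. Diagonalize $P_U\bar P_U^\star P_U$ on $\mathcal U$. Let $P_0$ and $P_1$ project onto its eigenspaces with eigenvalues at most $\eta$ and above $\eta$, respectively. For $u\in\mathcal U$,
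$$\|\bar P_U^\star P_0u\|\le\sqrt\eta\,\|P_0u\|,\qquad\|P_1u\|\le\eta^{-1/2}\|\bar P_U^\star u\| .$$

We have the orthogonal decomposition
$$E=A_0+A_1+A_2,\qquad A_0=P_0\widehat B\bar P_V^\star,\quad A_1=P_1\widehat B\bar P_V^\star,\quad A_2=EP_V^\star .$$
The matrix $A_0+A_1$ is left-flat and $A_2$ is right-flat. Theorem 3.1(b) controls their diagonal terms in $Q(E,E)$. Lemma B.1 gives
$$|Q(A_0,A_2)|\le C\sqrt\eta\,p\|E\|_F^2 .$$

Next, $A_1=P_1\widehat B-P_1\widehat BP_V^\star$ is a difference of two right-flat matrices. Each has Frobenius norm at most $\eta^{-1/2}\|\bar P_U^\star\widehat B\|_F\le\eta^{-1/2}\|E\|_F$. So Theorem 3.1(b) gives the same bound for $Q(A_1,A_2)$.

Thus $|Q(E,E)|\le C\sqrt\eta\,p\|E\|_F^2$. By Assumption 1,
$$\|\mathfrak X(E)\|^2\ge cp\|E\|_F^2 . \tag{15}$$

Now use $\mathcal L(\widehat B)\le\mathcal L(B_1^\star)$, Lemma A.3(c), and the standard inequality
$$\|\widehat B\|_*\ge\|B_1^\star\|_*+\|\bar P_{T^\star}E\|_*-\|P_{T^\star}E\|_* .$$
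Together they give
$$\tfrac12\|\mathfrak X(\widehat B-B^\star)\|^2+\tfrac34\lambda\|\bar P_{T^\star}E\|_*\le\tfrac12\|\mathfrak X(B_2^\star)\|^2+\tfrac54\lambda\sqrt{2r}\|E\|_F .$$
Combining this with (15) and Lemma A.3(d) yields
$$\|E\|_F\le C\frac{\sqrt r\lambda}p,\qquad\|E\|_*\le C\frac{r\lambda}p,\qquad\|\mathfrak X(\widehat B-B^\star)\|^2\le C\frac{r\lambda^2}p .$$
The error bound follows because $\|B_2^\star\|_F\le\sqrt r\lambda/p$.

Finally, let $k=\dim\mathcal U$. Let $W=\sum_{l\le k}u_lv_l^\top$, where $(u_l,v_l)$ are the top singular pairs of $G$. Since $W$ is left-flat,
$$\frac{\lambda k}2\le\langle R,\mathfrak X(W)\rangle\le\frac{\lambda k}4+\|\mathfrak X(\widehat B-B^\star)\|\sqrt{2pk}.$$
Hence $k\le Cr$. ∎

### B.4 Proof of Theorem 3.3

Write $\Delta=B-\widehat B$ and $\mathcal D=\mathcal D(B)$. On the complement of $\mathcal U\oplus\mathcal V$, the matrix $I-\mathcal G$ is at least $1/2$. So (7) gives
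$$\|\mathfrak X(\Delta)\|^2\le2\mathcal D,\qquad\|\bar P_UF_r\|_F^2+\|\bar P_VF_c\|_F^2\le4\mathcal D/\lambda . \tag{16}$$
In particular,
$$\|\bar P_U\Delta\bar P_V\|_F\le2\mathcal D/\lambda . \tag{17}$$

**The entrywise bound.** Since $0\preceq I-\mathcal G\preceq2I$, (7) also gives $\|(I-\mathcal G)F\|_F^2\le4\mathcal D/\lambda$. For a row $j$,
$$\|F_j\|^2=\frac1\lambda\sum_{i\in I_j}R_i\langle X_i,B\rangle+\big\langle F_j,((I-\mathcal G)F)_j\big\rangle .$$
The sum is at most $\|Y_j\|^2/4+\|Y_j\|\sqrt{2\mathcal D}\le C\tau\lambda^2$. The last term is at most $2\|F_j\|\sqrt{\tau\lambda}$. Hence $\|F_j\|^2\le C\tau\lambda$.

Split row $j$ of $\Delta$ as $w+w'$, with $w\in\mathcal V$ and $w'=\bar P_VF_cF_j$. By (16), $\|w'\|^2\le C\tau\mathcal D$. By (14) and (16),
$$cp\|w\|^2\le w^\top N_jw\le4\mathcal D+2m\|w'\|^2\le C\mathcal D .$$
Theorem 3.1(a) gives $\|w\|_\infty^2\le C\tau p\|w\|^2\le C\tau\mathcal D$. This proves (2).

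**The Frobenius bound.** Put
$$\Delta_0=P_U\Delta P_V,\quad\Delta_1=P_UB\bar P_V,\quad\Delta_2=\bar P_UBP_V,\quad\Delta_3=\bar P_UB\bar P_V ,$$
and let $\Delta'=\Delta_0+\Delta_1+\Delta_2$. By (17), $m\|\Delta_3\|_F^2\le C\mathcal D$. Hence $p\|\Delta_3\|_F^2\le C\mathcal D$ and $\|\mathfrak X(\Delta')\|^2\le C\mathcal D$.

Since $F_rF_r^\top=(BB^\top)^{1/2}$, Theorem 3.2 gives
$$\|\bar P_U^\star F_r\|^2\le\|\bar P_U^\star B\|\le C\sqrt r\,\lambda/p+\|\Delta\|_F .$$
Write $\Delta_1=F_r(\bar P_VF_c)^\top-\Delta_3$ and apply (16). We obtain
$$p\|\bar P_U^\star\Delta_1\|_F^2\le C\mathcal D',\qquad\mathcal D':=\big(\sqrt r+p\|\Delta\|_F/\lambda\big)\mathcal D .$$
The same bound holds for $\Delta_2\bar P_V^\star$.

Theorem 3.1(b) controls every term of $Q(\Delta',\Delta')$ except $Q(\Delta_1,\Delta_2)$. For that term, use Lemma B.1. This gives
$$|Q(\Delta',\Delta')|\le C\sqrt\eta\,p\|\Delta'\|_F^2+C\sqrt{p\mathcal D'}\,\|\Delta'\|_F .$$
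It follows that $p\|\Delta\|_F^2\le C\mathcal D'$. Solving this quadratic inequality,
$$p\|\Delta\|_F^2\le C\sqrt r\,\mathcal D+Cp\mathcal D^2/\lambda^2 .$$
Since $p\mathcal D/\lambda^2\le p\tau\le1$, this proves (3). ∎

### B.5 Proof of Theorem 3.5

If $\tau pd$ is below a small constant, Theorem 3.1(a) gives $\dim\mathcal U<1$. Both fits then vanish with high probability, and the claim follows. So assume $\tau pd\ge c$.

Fix the design and a test entry. Let $f(y)$ be that entry of $\widetilde B$ when the response vector is $y$. Let $\mathcal Y$ be the set of response vectors for which (2) holds whenever $\mathcal D(B)\le\tau\lambda^2$.

We claim that $f$ is $C\sqrt\tau$-Lipschitz on $\mathcal Y$. If $B,B'$ are the fits at $y,y'$, then
$$\mathcal D_y(B')+\mathcal D_{y'}(B)=\langle y'-y,\mathfrak X(B'-B)\rangle .$$
By (7), this implies $\mathcal D_y(B')\le\|y-y'\|^2/2$.

If $\|y-y'\|^2\le2\tau\lambda^2$, the claim follows from (2), because $B\mapsto\chi(\|B\|_\infty)B$ is 3-Lipschitz in $\|\cdot\|_\infty$. Otherwise $\sqrt\tau\|y-y'\|\ge\tau\lambda\ge cb$, and it follows from $|f|\le2b$.

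Extend $f$ from $\mathcal Y$ to a function $\bar f$ on $\mathbb R^n$ with the same Lipschitz constant.

Let $t_i=\langle X_i,\widehat B_{-i}\rangle$, and let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by $t_i$. The objective at $Y^{(i)}$ is the leave-one-out objective plus a nonnegative term that vanishes at $\widehat B_{-i}$. Thus, for each $i$, with high probability both $Y$ and $Y^{(i)}$ lie in $\mathcal Y$. In that case the test entry of $\widetilde B-\widetilde B_{-i}$ equals $\bar f(Y)-\bar f(Y^{(i)})$.

Suppose $|t_i|>3b$, so that $\widetilde B_{-i}=0$. By (4), $|R_i|\le|Y_i-t_i|$. Theorem 3.4 and Lemma A.3(e) then give, with high probability,
$$|\langle X_i,\widehat B\rangle|\ge|t_i|-C\tau|Y_i-t_i|\ge2b .$$
So $\widetilde B=0$ as well.

If $|t_i|\le3b$, use the following inequality. For Lipschitz $h$, $W\sim N(\mu,\sigma^2)$, and $|t-\mu|\le4b$,
$$\mathbb E(h(W)-h(t))^2\le C'\sigma^2\,\mathbb E\,h'(W)^2 .$$
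To verify it, note that the density of $W$ is bounded below on $[\mu-4b,\mu+4b]$. By Cauchy–Schwarz, the right side therefore bounds the squared oscillation of $h$ on this interval. The interval has probability at least $1/2$, so the Gaussian Poincaré inequality completes the bound.

Since $t_i$ does not depend on $Y_i$, we may apply this inequality to coordinate $i$ of $\bar f$. Summing over $i$ gives
$$\sum_i\mathbb E\big[(\bar f(Y)-\bar f(Y^{(i)}))^2\mathbf 1\{|t_i|\le3b\}\big]\le C'\sigma^2\,\mathbb E\|\nabla\bar f(Y)\|^2\le C'\sigma^2\tau .$$
Average over the design and the test entry, and divide by $n$. The exceptional events contribute at most $Cb^2/n^2$. ∎
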